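# Nonnegative-Definite Unbiased Estimation of the Least Squares Dispersion Matrix under Heteroscedasticity: An Equivalence Theorem and the Role of Symmetry

Claude

*Autonomous unpublished manuscript*

## Summary

A linear model has $n$ observations, $p$ regressors, and independent errors with arbitrary unknown variances. We ask when the whole dispersion matrix of the least squares estimate has an estimator that is both exactly unbiased and nonnegative-definite.

(i) If unbiasedness is required for all independent errors, a measurable estimator exists if and only if a quadratic one does. This happens if and only if some correlation matrix annihilates all products of two regressors.

(ii) For independent normal rows, and more generally under a Poincaré condition, the threshold is $n\sim p^2/2$. Almost surely no estimator exists for $n\le p(p+1)/2$. One exists with probability tending to one for $n\ge(1+\delta)p^2/2$ and $p\to\infty$.

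(iii) If unbiasedness is required only for symmetric errors, the order changes. For independent normal rows and $n\ge C_0p$, a nonquadratic estimator exists with probability tending to one. Quadratic estimators remain subject to (ii), even under normal errors.

*Key words and phrases:* Nonnegative MINQUE; sandwich estimator; correlation matrices; duality; leverage.

## 1. Introduction and Summary

Negative estimates are the standing objection to unbiased estimation of variance components. Pukelsheim (1978, Section 4) answered it by adding a nonnegativity constraint to MINQUE, and he solved the resulting program for one variance in the heteroscedastic model with a common mean. In regression the variances are seldom wanted for their own sake. Confidence ellipsoids and tests need the dispersion matrix of the least squares estimate,

$$(X'X)^{-1}V(X'X)^{-1},\qquad V=\sum_{i=1}^n\sigma_i^2x_ix_i'.$$

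The estimators of $V$ in common use are either nonnegative-definite and biased, like White's, or unbiased and possibly indefinite, like MINQUE. This paper determines when both properties can be had together.

Section 2 finds all quadratic solutions. Section 3 shows that, for any fixed design, arbitrary measurable estimators gain nothing if the errors are only known to be independent. The reason is that a nonnegative-definite unbiased estimator is automatically unbiased in a much larger model, whose mean space is spanned by the products of the regressors. Section 4 derives the sharp threshold $n\sim p^2/2$ for a class of random designs.

Section 5 shows that this threshold is caused by asymmetry. For symmetric errors we construct a nonquadratic estimator which works for every design with small leverages and well spread rows. For normal rows it needs only $n\ge C_0p$. In the range $C_0p\le n\le p(p+1)/2$, the traditional restriction to quadratic forms therefore gives the wrong answer to the existence question, even under normal errors.

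Earlier work is discussed at the end of each section.

## 2. Quadratic Estimators

**Definitions and Notations 2.1.** (a) Let $Y=Xb+\varepsilon$, where $X$ is $n\times p$ of rank $p$, with nonzero rows $x_i'$. The errors $\varepsilon_i$ are independent, with mean zero and finite variances $\sigma_i^2$. With no further assumption we speak of *independent errors*. They are *symmetric errors* if each $\varepsilon_i$ has the law of $-\varepsilon_i$.

(b) A *nonnegative estimator* is a Borel map $T$ from $\mathbb R^n$ into the cone $\mathrm{NND}(p)$ of nonnegative-definite matrices. It may depend on $X$. It is *unbiased* for a class of errors if $ET(Y)=V$ for all $b$ and all error laws in the class. It is *quadratic* if its entries are quadratic forms.

(c) We write $A[c]=c'Ac$, and $\circ$ for the entrywise product. The Euclidean norm of a vector or matrix is $\|\cdot\|$, and the spectral norm is $\|\cdot\|_{op}$. The *product space* is

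$$\mathcal U=\operatorname{span}\{Xb\circ Xc\mid b,c\in\mathbb R^p\}\subset\mathbb R^n .$$

Let $H$ be the orthogonal projector onto $\mathcal U$, and put $P=I_n-H$ and

$$\mathcal R=\{R\in \mathrm{NND}(n)\mid RH=0,\ R_{11}=\dots=R_{nn}=1\}.$$

We shall use an elementary fact.

(F) A quadratic form in $c$ that vanishes on $x^\perp$, $x\neq0$, equals $2(x'c)(f'c)$ for some $f$. It is a multiple of $(x'c)(z'c)$, $z\ne0$, in each of two cases: $z$ is not parallel to $x$ and the form also vanishes on $z^\perp$; or $z$ is parallel to $x$ and the form is $O((x'c)^2)$.

**Representation Lemma 2.2.** *The quadratic nonnegative estimators that are unbiased for normal errors are exactly*

$$T_R(y)=\sum_{i,j}R_{ij}\,y_iy_j\,x_ix_j',\qquad R\in\mathcal R. \tag{2.1}$$

*Each of them is unbiased for independent errors.*

*Proof.* For $R\in\mathcal R$ we have $T_R(y)[c]=R[y\circ Xc]\ge0$. Since $R(Xb\circ Xc)=0$, we get $T_R(Y)=T_R(\varepsilon)$, and this has expectation $V$.

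Conversely, let $T(y)=\sum y_iy_jB_{ij}$ with symmetric matrices $B_{ij}=B_{ji}$. Unbiasedness means $B_{ii}=x_ix_i'$ and $T(Xb)=0$. For every $c$ the matrix $(B_{ij}[c])$ is nonnegative-definite, so that $|B_{ij}[c]|\le|x_i'c|\,|x_j'c|$. By (F), $B_{ij}[c]=R_{ij}(x_i'c)(x_j'c)$, where $R$ is symmetric, has unit diagonal, and does not depend on $c$. A choice of $c$ with all $x_i'c\ne0$ shows $R\in\mathrm{NND}(n)$. Finally, $0=T(Xb)[c]=R[Xb\circ Xc]$ gives $RH=0$. □

The precision of $T_R$ is governed by $\|R\|_{op}$. Put $a=Xc$ and assume finite fourth moments. Since $\sum_{j\ne i}R_{ij}^2\le\|R\|_{op}-1$,

$$\operatorname{Var}T_R(Y)[c]\le\sum_i a_i^4\left\{\operatorname{Var}\varepsilon_i^2+2(\|R\|_{op}-1)\sigma_i^4\right\}. \tag{2.2}$$

Under normality this is $\|R\|_{op}$ times the variance of the unobservable $\sum a_i^2\varepsilon_i^2$.

**Duality Lemma 2.3.** *$\mathcal R$ is nonempty if and only if $\sum w_i\ge0$ whenever $w\in\mathbb R^n$ and $t\in\mathbb R$ make $\operatorname{diag}(w)+tH$ positive-definite.*

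*Proof.* For $R\in\mathcal R$ one has $\sum w_i=\operatorname{trace}R(\operatorname{diag}(w)+tH)$, which gives necessity.

The diagonals of the matrices $R\in\mathrm{NND}(n)$ with $RH=0$ form a convex cone. It is closed because the trace bounds $R$. If it misses $(1,\dots,1)'$, separation yields $w$ with $\sum w_i<0$ and with $\operatorname{diag}(w)$ nonnegative on $\mathcal U^\perp$. Add a small positive constant to all $w_i$, and then take $t$ large. □

**Examples 2.4.** (a) If some $H_{ii}=1$, then $\mathcal R$ is empty. If all $H_{ii}<1/2$, then $\mathcal R$ is nonempty, by Theorem 4.2 of Saunderson et al. (2012).

(b) If all $H_{ii}=\gamma<1$, then $P/(1-\gamma)\in\mathcal R$. Consider the main effects model on a regular two-level fraction. By (a) and this remark, $\mathcal R\neq\emptyset$ exactly when the mean, the main effects and the two-factor interactions leave a degree of freedom.

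(c) If every distinct row $x_\kappa'$ occurs $n_\kappa\ge2$ times, a block diagonal $R$ gives $T_R=\sum n_\kappa s_\kappa^2x_\kappa x_\kappa'$, where $s_\kappa^2$ are the sample variances within groups.

**Comments and Previous Work.** Nonnegative quadratic unbiased estimation of a *scalar* is treated by LaMotte (1973), Pukelsheim (1978, 1981) and Mathew (1984). Lemma 2.3 is not new. It is a case of Pukelsheim's (1981) criterion, and it is essentially Lemma 3.2 of Saunderson et al. (2012). A correlation matrix enters in a way similar to Lemma 2.2 in the interpolation theorem of Chefles, Jozsa & Winter (2004) for completely positive maps. The space $\mathcal U$ is that of the auxiliary regression in White's (1980) test.

Unbiased estimators without the sign constraint go back to Hartley, Rao & Kiefer (1969) and Rao (1970). For recent developments see Cattaneo, Jansson & Newey (2018), Kline, Saggio & Sølvsten (2020) and Jing & Mikusheva (2026). Dobriban & Su (2018, Section 2.4) give a condition for nonnegativity of the classical estimator when $p=1$, and leave general $p$ open.

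## 3. Arbitrary Estimators

Under independence there are many nonquadratic unbiased estimators of zero. One may multiply an error contrast in some of the observations by any bounded function of the others. The next lemma shows why this freedom does not help. The term $X'X$ in it will come from a preliminary smoothing.

**Enlargement Lemma 3.1.** *Let $T$ be a nonnegative estimator such that*

$$\int T\,d(\pi_1\otimes\dots\otimes\pi_n)=X'X+\sum_i\operatorname{var}(\pi_i)\,x_ix_i' \tag{3.1}$$

*for all finitely supported probability measures $\pi_i$ whose vector of means $\mu$ lies in the range of $X$. Then for all $y$ and $c$, with $a=Xc$,*

$$0\le T(y)[c]\le2^n\Big(\|a\|^2+\sum_i a_i^2y_i^2\Big). \tag{3.2}$$

*Moreover, let the $\pi_i$ be finitely supported with arbitrary means $\mu$. Then the quadratic forms of the two sides of (3.1) agree at every $c$ with $\mu\circ Xc\in\mathcal U$.*

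*Proof.* I. Symmetric two-point laws show that the average of $T[c]$ over the $2^n$ sign changes of $y$ is $\|a\|^2+\sum a_i^2y_i^2$. This gives (3.2).

Next fix $k$ and put $r_k=\|a\|^2+\sum_{i\ne k}a_i^2y_i^2$. Use two-point laws of mean zero that give $y_k$ the mass $\epsilon$ and every other $y_i$ the mass $1-\epsilon$. Their variances are $\epsilon y_k^2/(1-\epsilon)$ and $(1-\epsilon)y_i^2/\epsilon$. Hence

$$T(y)[c]\le(1-\epsilon)^{-n}\left(a_k^2y_k^2+\epsilon^{-2}r_k\right),\qquad 0<\epsilon<1.$$

Let $|y_k|\to\infty$ with $r_k$ bounded. For each sign change the upper limit of $T[c]/y_k^2$ is at most $a_k^2$, while the average over the sign changes tends to $a_k^2$. Therefore

$$T(y)[c]/y_k^2\to a_k^2. \tag{3.3}$$

II. Identity (3.1) extends to finitely supported *signed* measures of total mass one, where $\operatorname{var}$ means the second moment minus the squared mean. Indeed, for fixed means both sides are affine in each $\pi_i$. A signed measure of mass one is an affine combination of two probability measures with the same mean.

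III. Fix finitely supported probability measures $\pi_i$ with arbitrary means $\mu_i$. Let $B$ be the left side of (3.1) minus the right side. The signed measure

$$\nu=(\delta_M-\delta_{-M})/(2M)$$

has mass $0$, first moment $1$ and second moment $0$. For $S\subset\{1,\dots,n\}$ let $D_S$ be the integral of $T$ with respect to $\nu$ in the coordinates in $S$, and $\pi_i$ in the others. Let $M\to\infty$. By (3.2), $D_S=O(M^{2-|S|})$.

If $x_k'c=0$, then (3.2) gives $D_{\{k\}}[c]\to0$. By (F) there are vectors $f_k$, depending on $M$ and possibly unbounded, such that for all $c$

$$D_{\{k\}}[c]=2(x_k'c)(f_k'c)+o(1).$$

Pass to a subsequence along which all $D_{\{k,l\}}$ converge. If $x_k'c=0$, then (3.3) applies to the coordinate $l$ and gives $D_{\{k,l\}}[c]\to\frac14a_l^2(1-1-1+1)=0$. The same holds with $k$ and $l$ interchanged. Also, by (3.2), the limit is at most $2^n(a_k^2+a_l^2)$ in modulus. So (F) yields numbers $R_{kl}=R_{lk}$ with

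$$D_{\{k,l\}}[c]\to2R_{kl}(x_k'c)(x_l'c).$$

Put $R_{kk}=1$. We do not assert that $R$ is nonnegative-definite.

IV. For any $b$ put $\alpha=Xb-\mu$. The measures $\pi_i+\alpha_i\nu$ have means $x_i'b$ and variances $\operatorname{var}(\pi_i)-2\mu_i\alpha_i-\alpha_i^2$. Insert them in (3.1) and expand the product. The terms with $|S|\ge3$ vanish in the limit, and we obtain

$$B[c]+2\sum_k\alpha_ka_k(f_k+\mu_kx_k)'c+R[\alpha\circ a]\to0 .$$

Define

$$g_k=f_k+\mu_kx_k-\sum_lR_{kl}\mu_lx_l,\qquad \Psi(v,c)=R[v]+2\sum_kv_k\,g_k'c .$$

The preceding limit then reads

$$B[c]+\Psi(Xb\circ Xc,c)-\Psi(\mu\circ Xc,c)\to0 .$$

Taking $b=0$ and subtracting, we find for all $b$ and $c$

$$\Psi(\mu\circ Xc,c)\to B[c],\qquad\Psi(Xb\circ Xc,c)\to0. \tag{3.4}$$

V. Replacing $b$ by $-b$ separates the second limit into

$$R[Xb\circ Xc]=0,\qquad\Theta(b,c,c)\to0,\qquad\text{where }\ \Theta(b,c,d)=\sum_k(x_k'b)(x_k'c)(g_k'd).$$

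In the first relation take $b=d+e$ and $c=d-e$, so that $Xb\circ Xc=Xd\circ Xd-Xe\circ Xe$. It follows that $(Xd\circ Xd)'R(Xe\circ Xe)=0$ for all $d,e$. Such squares span $\mathcal U$, so $R[u]=0$ on $\mathcal U$.

Polarizing the second relation gives $\Lambda(b,c,d):=\Theta(b,c,d)+\Theta(b,d,c)\to0$. Since $\Theta$ is symmetric in its first two arguments,

$$2\Theta(b,c,d)=\Lambda(b,c,d)+\Lambda(c,b,d)-\Lambda(d,b,c)\to0 .$$

Thus $\Psi(u,c)\to0$ for every $u\in\mathcal U$ and every $c$. By (3.4), $B[c]=0$ whenever $\mu\circ Xc\in\mathcal U$. □

**Equivalence Theorem 3.2.** *For every design $X$ as in 2.1 the following are equivalent:*

1. *Some nonnegative estimator is unbiased for independent errors.*
2. *Some quadratic nonnegative estimator is unbiased for normal errors.*
3. *Some correlation matrix annihilates the product space, that is, $\mathcal R\ne\emptyset$.*
4. *$\sum w_i\ge0$ whenever $\operatorname{diag}(w)+tH$ is positive-definite for some $t$.*

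*Proof.* By Lemmas 2.2 and 2.3, the last three statements are equivalent and imply the first. So let $T$ be as in (1), and put $\tilde T(y)=ET(y+Z)$ with $Z\sim N(0,I_n)$. This is finite, since every $y$ is an atom of a product of symmetric two-point laws. It satisfies (3.1).

Choose $c$ with all $a_i=x_i'c\ne0$, and define

$$\tau(y)=\tilde T(y_1/a_1,\dots,y_n/a_n)[c]\ge0 .$$

By Lemma 3.1, for $u\in\mathcal U$ and $\xi\in\mathbb R^n$ the average of $\tau(u_1\pm\xi_1,\dots,u_n\pm\xi_n)$ over all signs is $\|a\|^2+\|\xi\|^2$. Integrate over independent $u\sim N(0,tH)$ and $\xi\sim N(0,\operatorname{diag}(w))$. For positive $t$ and $w_i$ this gives

$$\int\tau\,dN\big(0,\operatorname{diag}(w)+tH\big)=\|a\|^2+\sum_iw_i. \tag{3.5}$$

By (3.2), $\tau$ grows at most quadratically. The left side of (3.5) is therefore a real analytic function of a positive-definite dispersion matrix. Hence (3.5) persists on the open convex cone of all $(w,t)$ for which $\operatorname{diag}(w)+tH$ is positive-definite. The left side is nonnegative there, and scaling $(w,t)$ gives (4). □

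**Remark 3.3.** The proof uses only errors that are finite mixtures of normal laws. Nor does the theorem change if, in (1), the odd moments of the errors are required to vanish up to a fixed order $2k+1$.

To see this, note that symmetric laws still give (3.2) for $\tilde T$. Let $\pi$ be finitely supported with mean zero. Choose an odd signed measure $\omega$ on $\{\pm M,\dots,\pm(k+1)M\}$ with first moment zero, whose moments of orders $3,5,\dots,2k+1$ are opposite to those of $\pi$. This is a Vandermonde system, and its solution has total variation $O(M^{-3})$. After normalization, $\pi+\omega+|\omega|$ is an admissible law. Letting $M\to\infty$ and using (3.2), we recover (3.1).

**Comments and Previous Work.** Shifting a mean by a small mass placed far away is the device of Bahadur & Savage (1956). There it is applied to bounded statistics. Here $T$ grows quadratically, the shifts leave terms of first and second order, and nonnegativity is what forces these to factor. Koopmann (1982) showed that unbiasedness under *all* laws with prescribed first and second moments leads to polynomials of degree two. That argument is not available under independence.

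## 4. The Threshold for Random Designs

Call a random $\mathbb R^d$-vector $z$ *$L$-regular* if it has a density, mean zero and dispersion matrix $I_d$, and if

$$\operatorname{Var}f(z)\le L\,E\|\nabla f(z)\|^2,\qquad E\|\nabla q(z)\|^2\le L\operatorname{Var}q(z) \tag{4.1}$$

for all smooth $f$ and all polynomials $q$ of degree at most two. The standard normal vector is $2$-regular. Independent coordinates with a fixed standardized log-concave density are $L$-regular, with $L$ not depending on $d$.

Let $z_1,\dots,z_n$ be independent copies of $z$. Take $x_i=z_i$, or $x_i=(1,z_i')'$ if there is an intercept. A nonsingular linear transformation of the regressors does not alter $\mathcal U$. Put

$$m=(d+1)(d+2)/2,\qquad\gamma=m/n .$$

Let $u(z)\in\mathbb R^m$ list an orthonormal basis, in $L^2$, of the polynomials of degree at most two, and put $u_i=u(z_i)$.

**Moment Lemma 4.1.** *For $k\ge2$, vectors $v$, and symmetric matrices $B$, with $C_k$ depending only on $k$ and $L$,*

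$$\|v'u\|_{L^k}\le C_k\|v\|,\qquad\big\|\,\|Bu\|\,\big\|_{L^k}\le C_k\|B\|,\qquad\|B[u]-\operatorname{trace}B\|_{L^k}\le C_km^{1/4}\|B\|. \tag{4.2}$$

*Proof.* Applying the first part of (4.1) to powers of $f-Ef$ gives the standard inequality $\|f-Ef\|_{L^k}\le C_k\|\,\|\nabla f\|\,\|_{L^k}$. Linear $f$ and Minkowski's inequality then give $\|\,\|Az\|\,\|_{L^k}\le C_k\|A\|$ for every matrix $A$.

For a unit vector $v$ write $v'u=q_0+l'z+S[z]$. The second part of (4.1) gives $\|l\|^2+4\|S\|^2\le L$. Hence the gradient $l+2Sz$ has bounded moments, which proves the first bound. The second follows by Minkowski's inequality.

The same estimate shows that the Jacobian of $u$ has spectral norm at most $\sqrt L(1+\|z\|)$. So $\|\nabla B[u]\|\le2\sqrt L(1+\|z\|)\|Bu\|$. The third bound follows from the Cauchy–Schwarz inequality and $d\le\sqrt{2m}$. □

**Eigenvalue Lemma 4.2.** *Fix $\delta>0$ and $L$. There is $\kappa>0$ such that, if $N\ge(1+\delta)m$ and $N\to\infty$, then $\lambda_{\min}(\sum_{i\le N}u_iu_i')\ge\kappa N$ with probability tending to one.*

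*Proof.* Put $\phi=2/\delta$ and $\theta=N^{3/4}$. For a symmetric $m\times m$ matrix $A$ define

$$G(A)=\max\{\ell-\theta\operatorname{trace}(A-\ell I)^{-1}\mid\ell<\lambda_{\min}(A),\ \operatorname{trace}(A-\ell I)^{-1}\le\phi\}.$$

Let $\ell$ be the maximizer and $B=(A-\ell I)^{-1}$. The objective has a nonnegative derivative at $\ell$, so $\|B\|^2\le1/\theta$. For a vector $u$ put

$$\zeta=\frac{\|Bu\|^2}{\|B\|^2(1+B[u])},\qquad t=\frac{\zeta}{1+\zeta\|B\|}.$$

The matrix $B_+=(A+uu'-\ell I)^{-1}$ satisfies $B_+\preceq B$ and $\operatorname{trace}B_+=\operatorname{trace}B-\zeta\|B\|^2$. Since $t\|B\|<1$, the point $\ell+t$ lies below the spectrum of $A+uu'$, and

$$\operatorname{trace}(A+uu'-(\ell+t)I)^{-1}\le\operatorname{trace}B_++\frac{t\|B\|^2}{1-t\|B\|}=\operatorname{trace}B .$$

Thus $G(A+uu')\ge G(A)+t$.

For $u=u(z)$, the ratio $\|Bu\|^2/\|B\|^2$ has mean one and bounded moments. By (4.2), $B[u]-\operatorname{trace}B$ is $O(N^{-1/8})$ in $L^2$. Hence $Et\ge(1+\phi)^{-1}-O(N^{-1/8})$ and $Et^2=O(1)$, uniformly in $A$.

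Now add the $u_iu_i'$ one at a time, starting from $G(0)\ge-m/\phi-\theta\phi$. Chebyshev's inequality for the martingale part gives

$$\lambda_{\min}\Big(\sum_{i\le N}u_iu_i'\Big)\ge N\Big(\frac{\delta}{2+\delta}-\frac{\delta}{2+2\delta}-o_P(1)\Big).\qquad\square$$

**Threshold Theorem 4.3.** *Let the design arise from an $L$-regular vector as above, with $L$ fixed.*

*(a) If $n\le p(p+1)/2$, then almost surely no nonnegative estimator is unbiased for independent errors.*

*(b) Fix $\delta>0$, and let $n\ge(1+\delta)m$ and $n\to\infty$. With probability tending to one there is $R\in\mathcal R$ with $\|R\|_{op}\le(1+o(1))/(1-\gamma)$.*

*Proof.* (a) The $p(p+1)/2$ products of two regressors are linearly independent polynomials in $z$, and $z$ has a density. So $\mathcal U=\mathbb R^n$ almost surely, and Theorem 3.2 applies.

(b) In this proof let $H$ project onto the range of the matrix with rows $u_i'$. That range contains $\mathcal U$. With $P=I_n-H$, we shall show that $\lambda=(P\circ P)^{-1}\mathbf 1$ exists and is uniformly close to $\mathbf 1/(1-\gamma)$. Then $R=P\operatorname{diag}(\lambda)P$ has all the required properties.

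Write $\xi\prec a$ if, for each $\epsilon>0$, with probability tending to one $|\xi|\le n^\epsilon a$ holds simultaneously for all indices involved. There are at most $n^3$ indices. By Markov's inequality, the bounds (4.2) hold in this sense for $u_i$ whenever $v$ and $B$ are independent of $u_i$.

I. For $|S|\le2$ put $B_S=(\sum_{j\notin S}u_ju_j')^{-1}$. Split the indices into a fixed number of blocks, so many that deleting any two leaves at least $(1+\delta/2)m$ indices. Lemma 4.2 and monotonicity show that, with probability tending to one, $\|B_S\|_{op}\le C/n$ for all $S$. In particular $\|B_S\|\prec n^{-1/2}$ and $\|B_Su_j\|\prec n^{-1/2}$.

We have $H_{ii}=t_i/(1+t_i)$ with $t_i=B_{\{i\}}[u_i]$. By (4.2), $t_i-\operatorname{trace}B_{\{i\}}\prec n^{-1/4}$. Also $0\le\operatorname{trace}B_{\{i\}}-\operatorname{trace}B_\emptyset\le C/n$. So the $H_{ii}$ agree up to terms $\prec n^{-1/4}$, and their average is $\gamma$. Hence

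$$H_{ii}-\gamma\prec n^{-1/4},\qquad H_{ij}=(1-H_{ii})\,u_i'B_{\{i\}}u_j\prec n^{-1/2}\quad(i\ne j). \tag{4.3}$$

II. Let $K$ have zero diagonal and entries $K_{ij}=H_{ij}^2$ elsewhere, so that

$$P\circ P=\operatorname{diag}\big((1-H_{ii})^2\big)+K .$$

Fix $i\ne k$, and put $y_j=B_{\{i,k\}}u_j$ for $j\ne i,k$. These vectors are independent of $u_i$ and $u_k$. Thus $\|y_j\|$, $u_i'y_j$ and $u_k'y_j$ are all $\prec n^{-1/2}$. The resolvent identity reads

$$B_\emptyset u_j=y_j-(u_i'y_j)B_\emptyset u_i-(u_k'y_j)B_\emptyset u_k .$$

With (4.3) it gives $\|B_\emptyset u_j-y_j\|\prec n^{-1}$ and $H_{ij}-(1-\gamma)u_i'y_j\prec n^{-3/4}$, and likewise for $H_{kj}$. Therefore

$$(K^2)_{ik}-(1-\gamma)^4\sum_j(u_i'y_j)^2(u_k'y_j)^2\prec n^{-5/4}.$$

Since $\sum_jy_jy_j'=B_{\{i,k\}}$, any weights $0\le\omega_j\prec n^{-1}$ satisfy $\|\sum_j\omega_jy_jy_j'\|\prec n^{-3/2}$. Apply the last bound of (4.2) first to $u_i$, with $\omega_j=(u_k'y_j)^2$, and then to $u_k$, with $\omega_j=\|y_j\|^2$. This replaces the sum by $\sum_j\|y_j\|^4$, with an error $\prec n^{-5/4}$. Consequently

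$$(K^2)_{ik}-\beta\prec n^{-5/4},\qquad\beta=(1-\gamma)^4\sum_{j=1}^n\|B_\emptyset u_j\|^4 .$$

The number $\beta$ does not depend on $i$ or $k$.

III. Both $\beta$ and $(K^2)_{ii}$ are $\prec n^{-1}$. Hence $\|K^2-\beta\mathbf 1\mathbf 1'\|\prec n^{-1/4}$, and the second largest eigenvalue of $K^2$ is $\prec n^{-1/4}$.

The entries of $K$ are nonnegative. By the Perron–Frobenius theorem, its largest eigenvalue is at least the modulus of any negative one. So every negative eigenvalue of $K$ is $\prec n^{-1/8}$, and

$$P\circ P\succeq\big((1-\gamma)^2-o_P(1)\big)I_n .$$

IV. The row sums of $P\circ P$ are $P_{ii}=1-\gamma+r_i$, with $r_i\prec n^{-1/4}$. Put $v=(P\circ P)^{-1}r$. Step III gives $\|v\|\prec n^{1/4}$. The rows of $K$ have norm $\prec n^{-1/2}$, so

$$(1-H_{ii})^2v_i=r_i-(Kv)_i\prec n^{-1/4}.$$

Since $\lambda=(\mathbf 1-v)/(1-\gamma)$, the proof is complete. □

The estimator in (b) requires one projection and one linear system. By (2.2), under normal errors its variance in every direction is at most $(1+o(1))/(1-\gamma)$ times that of the unobservable estimator built from the true errors.

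**Comments and Previous Work.** The ansatz $P\operatorname{diag}(\lambda)P$ is that of Saunderson et al. (2012), whose condition would cover $\gamma<1/2$. The eigenvalue bounds for $P\circ P$ of Cattaneo, Jansson & Newey (2018) and Dobriban & Su (2018, Theorem 2) have the same limitation. Steps II and III remove it in the present setting. Lemma 4.2 adapts the barrier method of Batson, Spielman & Srivastava (2012), as randomized by Srivastava & Vershynin (2013); Chafaï & Tikhomirov (2018) obtain sharp results of this kind. The ellipsoid fitting threshold of Misiakiewicz & Wen (2026) concerns a uniformly distributed subspace, which $\mathcal U$ is not.

## 5. Symmetric Errors

Remark 3.3 shows that no finite number of vanishing odd moments lowers the threshold. Full symmetry does, because it makes robust regression estimates unbiased.

If $b^+$ and $b^-$ are unbiased for $b$ and use disjoint sets of observations not containing $i$, then $(Y_i-x_i'b^+)(Y_i-x_i'b^-)$ is unbiased for $\sigma_i^2$. This product is a square minus $\frac14(x_i'(b^+-b^-))^2$. We choose $b^\pm$, and average over the splits, so that the squares dominate *for every data vector*.

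Let $h=\max_ix_i'(X'X)^{-1}x_i$ be the largest leverage. Given $\lambda_0,\lambda_1\in(0,1]$, put $\eta=(\lambda_0/24)^2$. Call $X$ *$(\lambda_0,\lambda_1)$-spread* if

$$\sum_{i\in S}x_ix_i'\succeq\lambda_0X'X\ \text{ for }|S|\ge n/18,\qquad\sum_{i\in S}x_ix_i'\succeq\lambda_1X'X\ \text{ for }|S|\ge\eta n/4. \tag{5.1}$$

We may assume $X'X=I_p$. Then $\|x_i\|^2\le h$ and $1\le p\le hn$, so a small $h$ forces $n$ to be large.

**Construction 5.1.** (a) For a set $I$ of indices and $\alpha>0$, let $\varrho(I,\alpha)$ be the least $t\ge0$ such that, for some $\beta$, at most $\alpha n$ indices $i\in I$ have $|y_i-x_i'\beta|>t$. This is a minimum over finitely many linear programs, so it is attained and continuous in $y$. Draw $J$ uniformly among the sets of $\lfloor n/2\rfloor$ indices, and put $s=\varrho(J,\eta/4)$.

(b) By a fixed rule, form $\lfloor n/8\rfloor$ disjoint quadruples outside $J$. Give each quadruple an independent uniform angle $\theta_\nu$. Attach to its members the numbers

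$$g_j=\cos\theta_\nu,\quad\sin\theta_\nu,\quad-\cos\theta_\nu,\quad-\sin\theta_\nu ,$$

and put $g_j=0$ for all other indices. Define $w_j^\pm=\max\{\pm g_j,0\}^2$. The weights $w^+$ and $w^-$ have disjoint supports. They are continuously differentiable in $\theta$, with derivatives bounded by one. For either sign each quadruple contains a weight at least $1/2$, so there are at least $n/9$ such *heavy* indices.

(c) Let $b^\pm$ minimize

$$F^\pm(\beta)=\sum_jw_j^\pm\rho(y_j-x_j'\beta),\qquad\rho(t)=\sqrt{s^2+t^2}.$$

For $s>0$ the minimizer is unique by (5.1). For $s=0$ take the minimizer with the least $\sum_jw_j^\pm(y_j-x_j'\beta)^2$. In both cases $b^\pm$ is a Borel function. Finally, with $E_*$ denoting the average over $J$ and $\theta$, put

$$T(y)=\frac{n}{\lfloor n/2\rfloor}\,E_*\sum_{i\in J}(y_i-x_i'b^+)(y_i-x_i'b^-)\,x_ix_i'. \tag{5.2}$$

**Existence Theorem 5.2.** *For all $\lambda_0,\lambda_1\in(0,1]$ there are $h_0>0$ and $C$ with the following property. If $X$ is $(\lambda_0,\lambda_1)$-spread and $h\le h_0$, then (5.2) is nonnegative-definite for every $y$ and is unbiased for symmetric errors. Moreover, for symmetric errors and every $c$, with $\bar\sigma^2=\sum\sigma_i^2/n$,*

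$$E\Big|T(Y)[c]-\sum_i\varepsilon_i^2(x_i'c)^2\Big|\le C\sqrt h\sum_i(\sigma_i^2+\bar\sigma^2)(x_i'c)^2. \tag{5.3}$$

*Proof.* The constants $C$ and $\kappa>0$ depend only on $\lambda_0$ and $\lambda_1$. In Steps I to IV the vector $y$ is fixed.

I. Suppose $s\le\bar s$, and $|y_j-x_j'\beta|\le\bar s$ outside a set $O$ of at most $\eta n$ indices. We claim that

$$\|b^\pm-\beta\|\le72\sqrt n\,\bar s/\lambda_0. \tag{5.4}$$

Put $e=b^\pm-\beta$. At most $n/36$ indices have $|x_j'e|>6\|e\|/\sqrt n$. Remove these, and $O$, from the heavy indices. A set $G$ of at least $n/18$ indices remains. By (5.1), $\sum_G|x_j'e|\ge\lambda_0\sqrt n\|e\|/6$.

In passing from $\beta$ to $b^\pm$, the term $\rho(y_j-x_j'\beta)$ increases by at least $|x_j'e|-3\bar s$ if $j\notin O$, and by at least $-|x_j'e|$ if $j\in O$. Also $\sum_O|x_j'e|\le\sqrt{\eta n}\|e\|$. Hence

$$0\ge F^\pm(b^\pm)-F^\pm(\beta)\ge(\lambda_0/12-\sqrt\eta)\sqrt n\,\|e\|-3n\bar s ,$$

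which is (5.4).

II. Put $s_0=\varrho(\{1,\dots,n\},\eta)$, attained at $\beta_0$. We claim that $P_*(s<s_0)\le1/n$. We may assume $s_0>0$.

Each set $A_\beta=\{i\mid|y_i-x_i'\beta|\ge s_0\}$ has more than $\eta n$ elements. It is a union of two sets taken from classes of Vapnik–Chervonenkis dimension at most $p$. So there are at most $(\mathrm en/p)^{2p}$ distinct sets $A_\beta$. If $s<s_0$, then $|A_\beta\cap J|\le\eta n/4$ for some $\beta$, whereas the expectation of $|A_\beta\cap J|$ is at least $\eta n/3$. Hoeffding's (1963) inequality for sampling without replacement gives

$$P_*(s<s_0)\le(\mathrm en/p)^{2p}\exp(-\eta^2n/36).$$

Since $p/n\le h_0$ and $n\ge1/h_0$, this is at most $1/n$ when $h_0$ is small.

III. Put $\Delta=b^+-b^-$. We claim that, for every $i$,

$$E_*(x_i'\Delta)^2\le Ch\,E_*s^2. \tag{5.5}$$

First fix $J$ with $s\ge s_0$. If $s=0$, then $\Delta=0$ by (5.4). If $s>0$, apply Step I with $\beta=\beta_0$ and $\bar s=s$. On the set $G$ the residuals at $b^+$ are at most $Cs$ in modulus, so $\rho''\ge\kappa/s$ there. By (5.1), the Hessian $W$ of $F^+$ at $b^+$ satisfies $W\succeq(\kappa/s)I_p$ for every $\theta$, after decreasing $\kappa$.

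Differentiating the normal equations gives

$$\frac{\partial b^+}{\partial\theta_\nu}=W^{-1}\sum_{j\in\text{quadruple }\nu}\frac{\partial w_j^+}{\partial\theta_\nu}\,\rho'(y_j-x_j'b^+)\,x_j .$$

Since $|\rho'|\le1$ and $X'X=I_p$,

$$\|\nabla_\theta\,x_i'b^+\|^2\le4\sum_j(x_i'W^{-1}x_j)^2=4\|W^{-1}x_i\|^2\le Chs^2 .$$

By Wirtinger's inequality on the torus, the variance of $x_i'b^+$ over $\theta$ is at most $Chs^2$. Adding $\pi$ to all angles interchanges $b^+$ and $b^-$, so these have the same law. Thus $E_\theta(x_i'\Delta)^2\le Chs^2$.

If instead $s<s_0$, then (5.4) with $\bar s=s_0$ gives $(x_i'\Delta)^2\le Chns_0^2$. By Step II this event contributes at most $Chs_0^2$ to (5.5). Step II also shows $s_0^2\le2E_*s^2$. This proves (5.5).

IV. Put $\bar b=(b^++b^-)/2$. By the definition of $s$, more than $\eta n/4$ indices in $J$ have $|y_i-x_i'\bar b|\ge s$. So (5.1) and (5.5) give

$$\frac{\lfloor n/2\rfloor}{n}\,T(y)=E_*\sum_{i\in J}\Big\{(y_i-x_i'\bar b)^2-\tfrac14(x_i'\Delta)^2\Big\}x_ix_i'\succeq(\lambda_1-Ch)\,(E_*s^2)\,I_p .$$

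This is nonnegative-definite when $h_0$ is small.

V. Now let $y=Y$, with symmetric errors. Apply (5.4) with $\beta=b$ and $\bar s=\max|\varepsilon_i|$. It shows that $b^\pm$ are square integrable.

Condition on $J$, on $\theta$, and on the errors in $J$. This fixes $s$. The vectors $b^+-b$ and $b^--b$ are then odd functions of two disjoint sets of errors. Hence they are independent with mean zero, and the $i$th product in (5.2) has conditional expectation $\varepsilon_i^2$. Each $i$ lies in $J$ with probability $\lfloor n/2\rfloor/n$. Thus $ET(Y)=V$.

VI. Put $d_i^\pm=x_i'(b^\pm-b)$. The definition of $s$ gives $s^2\le4\|\varepsilon\|^2/(\eta n)$. By Step V, $d_i^+$ and $d_i^-$ are uncorrelated. So (5.5) yields

$$EE_*\{(d_i^+)^2+(d_i^-)^2\}=EE_*(x_i'\Delta)^2\le Ch\bar\sigma^2 .$$

The $i$th product in (5.2) differs from $\varepsilon_i^2$ by $d_i^+d_i^--\varepsilon_i(d_i^++d_i^-)$. The Cauchy–Schwarz inequality now gives (5.3). □

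For normal rows the results combine as follows.

**Main Theorem 5.3.** *Let the rows of $X$ be independent $N(0,\Sigma)$ vectors with $\Sigma$ nonsingular. Fix $\delta>0$ and let $p\to\infty$. There is an absolute constant $C_0$ such that a nonnegative unbiased estimator of $V$ fails to exist, or exists, according to this table.*

| Errors | Estimators | Almost surely none if | One exists with probability tending to one if |
|---|---|---|---|
| independent | all measurable | $n\le p(p+1)/2$ | $n\ge(1+\delta)p^2/2$ |
| normal | quadratic | $n\le p(p+1)/2$ | $n\ge(1+\delta)p^2/2$ |
| symmetric | all measurable | $n<2p$ | $n\ge C_0p$ |

*Proof.* We may take $\Sigma=I_p$. Since $m\sim p^2/2$, the first two lines follow from Theorems 3.2 and 4.3.

Let $T$ be nonnegative and unbiased for symmetric errors. Two-point laws give

$$T(y)[c]\le2^n\sum_i(y_i-x_i'b)^2(x_i'c)^2\qquad\text{for every }b .$$

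Almost surely any $p$ rows are linearly independent. If $n<2p$, choose $c\ne0$ orthogonal to $p-1$ rows, and choose $b$ to fit the remaining observations exactly. Then $T(y)[c]=0$ for all $y$, which contradicts unbiasedness.

Now let $n\ge C_0p$. We use standard bounds for normal matrices and for Vapnik–Chervonenkis classes (Vershynin 2018, Sections 4.6 and 8.3). With probability tending to one, $\frac n2I_p\preceq X'X\preceq2nI_p$ and $\max\|x_i\|^2\le2p+C\log n$.

Fix $t\in(0,1]$. For a unit vector $c$, the slab $|x'c|\le t/4$ has probability at most $t/4$. Empirical frequencies of slabs deviate from their probabilities by at most $C\sqrt{p/n}+o_P(1)$, uniformly in $c$. For large $C_0$, every such slab therefore contains at most $tn/2$ rows. Hence

$$\sum_{i\in S}x_ix_i'\succeq(t^3/64)\,X'X\qquad\text{whenever }|S|\ge tn .$$

Use this with $t=1/18$, which fixes $\lambda_0$ and $\eta$, and then with $t=\eta/4$, which fixes $\lambda_1$. Increasing $C_0$ makes $h\le h_0$, and Theorem 5.2 applies. □

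**Comments and Previous Work.** Products of two independent residuals are the cross-fitting device of Newey & Robins (2018) and Kline, Saggio & Sølvsten (2020). The loss $\rho$ is a smooth version of Huber's (1964), and the scale $\varrho$ is of the type introduced by Rousseeuw (1984). What is added here is the nonnegativity of the average (5.2) at every $y$.

Three matters remain open. The constant $C_0$ produced by the proof is very large, and the sharp constant for symmetric errors is not determined. The estimator (5.2) averages over exponentially many splits; a sampled average is still unbiased, but Step IV does not cover it. Finally, Step V of Lemma 3.1 uses the whole matrix $V$, so Theorem 3.2 is not claimed for a proper subsystem $C'b$.

## References

Bahadur, R. R. & Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

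Batson, J., Spielman, D. A. & Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 1704–1721.

Cattaneo, M. D., Jansson, M. & Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *J. Amer. Statist. Assoc.* 113, 1350–1361.

Chafaï, D. & Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170, 847–889.

Chefles, A., Jozsa, R. & Winter, A. (2004). On the existence of physical transformations between sets of quantum states. *Int. J. Quantum Inf.* 2, 11–21.

Dobriban, E. & Su, W. J. (2018). Robust inference under heteroskedasticity via the Hadamard estimator. arXiv:1807.00347v1.

Hartley, H. O., Rao, J. N. K. & Kiefer, G. (1969). Variance estimation with one unit per stratum. *J. Amer. Statist. Assoc.* 64, 841–851.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

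Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Jing, B. & Mikusheva, A. (2026). Variance estimation with multi-way clustering and many regressors. arXiv:2612.28905.

Kline, P., Saggio, R. & Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica* 88, 1859–1898.

Koopmann, R. (1982). *Parameterschätzung bei a priori Information.* Vandenhoeck & Ruprecht, Göttingen.

LaMotte, L. R. (1973). On non-negative quadratic unbiased estimation of variance components. *J. Amer. Statist. Assoc.* 68, 728–730.

Mathew, T. (1984). On nonnegative quadratic unbiased estimability of variance components. *Ann. Statist.* 12, 1566–1569.

Misiakiewicz, T. & Wen, G. G. (2026). The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.

Newey, W. K. & Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

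Pukelsheim, F. (1978). A quick introduction to mathematical programming with applications to most powerful tests, nonnegative variance estimation, and optimal design theory. Technical Report 128, Department of Statistics, Stanford University.

Pukelsheim, F. (1981). On the existence of unbiased nonnegative estimates of variance covariance components. *Ann. Statist.* 9, 293–299.

Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. *J. Amer. Statist. Assoc.* 65, 161–172.

Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* 79, 871–880.

Saunderson, J., Chandrasekaran, V., Parrilo, P. A. & Willsky, A. S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.* 33, 1395–1416.

Srivastava, N. & Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41, 3081–3111.

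Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica* 48, 817–838.
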